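\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\one}{\mathbf{1}}

\title{When Is Privacy Free in Reinforcement Learning\\ with One-Sided Feedback?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online episodic reinforcement learning with states in $[0,1]^w$, actions in $[0,1]^d$, Lipschitz dynamics and one-sided feedback: an action reveals what every smaller action would have produced in every state. Each of the $T$ episodes belongs to a different user, and the learner must be jointly differentially private. We determine the minimax regret exponent for every pair $(w,d)$. Without privacy the regret is of order $\sqrt T$ for $d=1$ and $T^{2/3}$ for $d\ge2$. At a fixed privacy level $\epsilon$, these rates remain attainable \emph{if and only if} $\min\{w,d\}\le2$. Otherwise the optimal regret rises to $T^{5/7}$ for $w=3$ and to $T^{3/4}$ for all $w\ge4$. Privacy can therefore cost a power of $T$, but it never causes a curse of dimensionality in the regret. We also find the optimal dependence on $\epsilon$, except when $d=2$ and $w\ge3$.
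\end{abstract}

\section{Introduction}

In reinforcement learning (RL) with one-sided feedback, taking an action also shows the learner what all smaller actions would have done. A retailer who stocks ten units and records the sales can work out the sales at any lower stock level, but not at a higher one. Feedback of this kind makes large continuous problems learnable. It also makes each observation sensitive, because one user's record bears on the decisions taken in every state.

Cong, Gan, Qin and Yan~\cite{cong} asked whether privacy can be achieved in multi-dimensional problems of this kind without losing statistical efficiency. They treat the offline problem, under a condition that makes the reward depend on a state--action pair only through its Euclidean norm, and they leave online learning open. Online there is a further difficulty. Informative data must be bought with suboptimal actions, and privacy increases the amount of data needed.

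In tabular online RL, privacy adds only a lower-order term to the regret~\cite{qiao-online}. We show that with one-sided feedback the answer depends on both dimensions. For fixed $\epsilon$, the optimal private regret is $T^{\chi(w,d)}$, up to factors polynomial in the horizon, the dimensions and $\log T$, where
\begin{equation}\label{eq:chi}
\chi(w,d)=\begin{cases}
1/2 & d=1,\\
2/3 & d\ge2 \text{ and } \min\{w,d\}\le2,\\
5/7 & d\ge3,\ w=3,\\
3/4 & d\ge3,\ w\ge4.
\end{cases}
\end{equation}
The non-private exponent is $1/2$ in the first case and $2/3$ in the other three.

\medskip\noindent\textbf{Technical Innovations.}
The exponent $3/4$ has a simple source. Playing the largest action for $n$ users costs regret $n$. Privately advising $T$ further users, all in different states, from those $n$ records causes an error of $\sqrt T/n$ each. The two costs balance at $n=T^{3/4}$.

The main work is to decide when this trade-off can be avoided. For $d=1$ we avoid it by a binary search that uses only low-regret policies to cover the optimal one. For $d=2$ we let users raise their actions slightly, so that their records replace those whose privacy budget is running out. For $d\ge3$ we prove that it cannot be avoided, by a tracing argument in which the information drawn from a record is bounded in terms of the regret paid to observe it. Table~\ref{tab} compares the results with earlier work.

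\begin{table}[ht]
\centering\small
\begin{tabular}{llccl}
\toprule
Literature & Setting & One-sided & Private & Guarantee\\
\midrule
\cite{gong} & online, structured MDP, $d=1$ & yes & no & regret $\Ot(\sqrt T)$\\
\cite{qiao-online} & online, tabular & no & yes & lower-order privacy cost\\
\cite{cong} & offline, radial rewards & yes & yes & sample upper bound\\
\textbf{This paper} & online, Lipschitz, all $w,d$ & yes & yes & regret $\tilde\Theta(T^{\chi(w,d)})$\\
\bottomrule
\end{tabular}
\caption{Comparison with earlier work at a fixed privacy level.}\label{tab}
\end{table}

\noindent\textbf{Our Contributions.}
\begin{itemize}
\item \textbf{Minimax Rates:} We establish \eqref{eq:chi} in all dimensions, and the optimal dependence on $\epsilon$ unless $d=2$ and $w\ge3$ (Theorem~\ref{thm:main}).
\item \textbf{Algorithms:} We give three jointly private algorithms that attain these rates. They need no concavity, radial symmetry or coverage assumption (Theorem~\ref{thm:upper}).
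\item \textbf{A Polynomial Price of Privacy:} We show that privacy at constant $\epsilon$ can raise the regret exponent, even with i.i.d.\ users and one-step episodes. Under full feedback it does not, in any dimension.
\end{itemize}

\noindent\textbf{Related Work.}
Jointly private online RL was introduced in~\cite{vietri} and developed for tabular models and function approximation in~\cite{qiao-online,he}. Private offline RL is studied in~\cite{qiao-offline,cong}. The lower bound of~\cite{vietri} has a privacy term that grows only logarithmically with $T$.

Without privacy, Gong and Simchi-Levi~\cite{gong} obtain $\sqrt T$ regret for scalar actions under structural conditions suited to inventory problems. Han, Zhou and Weissman~\cite{hzw} obtain it for one-step problems with stochastic contexts. Dann et al.~\cite{dann} bound the regret of RL with feedback graphs through the largest acyclic subgraph, which under one-sided feedback grows with the number of actions. The $T^{2/3}$ rate for costly revealing actions is familiar from~\cite{alon}. Sharp non-private results for censored inventory data appear in~\cite{qin,han}.

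We use several known ideas. Paying for privacy per answer, instead of publishing a model, comes from private prediction~\cite{df}. Our selection rule combines pessimism~\cite{jin} with a score in the style of~\cite{rs,ad}. Amplification by secret sampling is from~\cite{klnrs}. Renewing a private dataset with the users it has served follows everlasting prediction~\cite{naor}, and charging a record only for the answers it affects follows~\cite{cl}. The lower bound builds on fingerprinting and score attacks~\cite{buv,dssuv,cai}.

\medskip\noindent\textbf{Notation.}
All norms are $\ell_\infty$, vectors are compared coordinatewise, $\one$ is the all-ones action, and $x^+=\max\{x,0\}$. The symbols $\Ot$ and $\tilde\Theta$ hide factors polynomial in $H,w,d$ and $\log T$, with absolute degrees. We write $\iota=C_0(w+d)\log(HT)$ for a large absolute constant $C_0$. Throughout, $T\ge8$, $1/T\le\epsilon\le1$ and $T^{-10}\le\delta\le1/T$.

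\section{Preliminaries}

\subsection{Multi-dimensional Online RL with One-Sided Feedback}

Let $\mathcal S=[0,1]^w$ and $\mathcal A=[0,1]^d$ with $w,d\ge1$. Users $t=1,\dots,T$ arrive in turn, each for an episode of $H$ steps. A user's \emph{record} consists of an initial state $s_1$ and \emph{outcomes} $X_h=(r_h,f_h)$ for $h=1,\dots,H$, where
\[
r_h:\mathcal S\times\mathcal A\to[0,1],\qquad f_h:\mathcal S\times\mathcal A\to\mathcal S .
\]
At step $h$ the learner sees $s_h$, chooses $a_h$ and earns $r_h(s_h,a_h)$. The next state is $s_{h+1}=f_h(s_h,a_h)$.

\begin{definition}[One-Sided Feedback]
After choosing $a_h$, the learner observes $r_h(s,a)$ and $f_h(s,a)$ for all $s\in\mathcal S$ and all $a\le a_h$, and nothing else about $X_h$.
\end{definition}

In the language of~\cite{cong}, the observable boundary is maximal in the state coordinates and equals $a_h$ in the action coordinates. Appendix~\ref{app:example} gives an example. Under \emph{full feedback}, all of $X_h$ is observed.

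\paragraph{Objective.}
For regret guarantees the records are i.i.d., and $s_1,X_1,\dots,X_H$ are independent with unknown laws. This defines a Markov decision process (MDP) with Bellman operators
\[
(\mathcal B_hV)(s,a)=\E\big[r_h(s,a)+V(f_h(s,a))\big].
\]
Let $v^\pi$ be the expected return of a policy $\pi$, and let $v^\star$ be the optimal return. The \emph{regret} is $Tv^\star$ minus the learner's expected total reward.

\subsection{Differential Privacy}

A user's own actions must respond to her states, so we use the standard joint notion of privacy~\cite{vietri}.

\begin{definition}[$(\epsilon,\delta)$-JDP]
A learner is $(\epsilon,\delta)$-jointly differentially private if, for every $i$, every two sequences of records that differ only for user $i$, and every event $F$,
\[
\Pb(a_{-i}\in F)\le e^{\epsilon}\,\Pb'(a_{-i}\in F)+\delta .
\]
Here $a_{-i}$ denotes all actions given to the other users, and $\Pb,\Pb'$ refer to the two sequences. The records may be arbitrary.
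\end{definition}

\section{Privacy Preserving Online RL with One-Sided Feedback}\label{sec:alg}

\subsection{Design Overview}

Each of our algorithms works in epochs and plans only from the data of the preceding epoch. They differ in how they collect data.
\begin{itemize}
\item \texttt{SCOUT}, for any $d$, secretly picks a few users to play the largest action.
\item \texttt{PROBE}, for $d=1$, searches for near-optimal policies that play large actions often.
\item \texttt{RELAY}, for $d=2$, raises near-optimal actions slightly and uses each record for only a small region of the action space.
\end{itemize}
The first two share a private planner. None of them publishes a policy.

\subsection{Key Ingredients}

\paragraph{Discretization.}
Let $G$ be the set of centers of the $S=M^w$ equal subcubes of $\mathcal S$, and let $[s]$ be a center nearest to $s$. \texttt{SCOUT} and \texttt{PROBE} use an integer $M\le T$ and the action grid $\{0,1/T,\dots,1\}^d$. Whenever a list is to hold the first $n$ outcomes of some kind and fewer exist, we pad it with a fixed dummy outcome.

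\paragraph{Private Pessimistic Tables.}
For each step $h$ and grid action $a$, the planner receives a list $D_h(a)$ of $N_h(a)\ge1$ step-$h$ outcomes, observed at actions $\ge a$. It also receives a bonus $c_h(a)\in[0,H]$ that is nonzero for at most one $h$. Given a privacy budget $\epsilon_1$ and a read limit $q$, set
\[
\epsilon_0=\frac{\epsilon_1}{3\sqrt{q\log(1/\delta)}},\qquad J=\lceil2\iota/\epsilon_0\rceil,
\]
and fix $\beta\ge4H^2J$. For each \emph{pessimism level} $k=0,\dots,2HJ$, put $V^k_{H+1}=0$ and
\begin{align*}
\widehat B_h^k(g,a)&=\frac1{N_h(a)}\sum_{(r,f)\in D_h(a)}\big(r(g,a)+V^k_{h+1}(f(g,a))\big),\\
Q_h^k(s,a)&=c_h(a)+\max_{g\in G}\Big(\widehat B_h^k(g,a)-\frac{\beta+2Hk}{N_h(a)}-(H-h+1)\|s-g\|\Big)^+,\\
V_h^k(s)&=\max_aQ_h^k(s,a).
\end{align*}
Let $k_h=(2(H-h)+1)J$. The score of an action is the change in pessimism needed to make it look best:
\[
u_h(g,a)=\min\big\{j\in\{0,\dots,J\}:\ Q_h^{k_h-j}(g,a)\ge V_h^{k_h+j}(g)\big\},
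\]
with $u_h(g,a)=J+1$ if there is no such $j$. A \emph{table} has one entry for each pair $(h,g)$. The entries are actions, drawn independently with probabilities proportional to $e^{-\epsilon_0u_h(g,a)/2}$. A user in state $s$ at step $h$ receives entry $(h,[s])$.

\paragraph{Secret Exploration (\texttt{SCOUT}).}
Fix $p\in(0,1]$. The epochs have lengths $m=1,2,4,\dots$. Each user is marked independently with probability $p$. A marked user is assigned a uniformly random step and plays $\one$ throughout. The other users follow the current table, or play $0$ if there is none.

At the end of an epoch let $n=\lfloor pm/(2H)\rfloor$. If $n\ge4\iota$, draw a new table without bonus. For every $a$, the list $D_h(a)$ holds the step-$h$ outcomes of the epoch's first $n$ users assigned to step $h$. The parameters are
\[
\epsilon_1=\min\{1,\epsilon/(2p)\},\qquad q=H\min\{S,T\},\qquad\beta=\max\{\sqrt n,4H^2J\}.
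\]

\paragraph{Exploration by Binary Search (\texttt{PROBE}).}
Let $d=1$ and set
\[
\epsilon_1=\epsilon/2,\qquad q=H\min\{T,2HS\log_2^2T\},\qquad\beta=\max\{\iota\sqrt T,4H^2J\}.
\]
Let $n_0$ be the least power of two that is at least $54\beta\log_2T$, and put
\begin{equation}\label{eq:zeta}
\alpha_m=\frac{9\beta H\log_2T}{m},\qquad\zeta=\frac{2H^3\iota}{\beta}+\frac{2H^2}{M}.
\end{equation}
Epochs $m=n_0,2n_0,\dots$ are run as long as $m\le T$ and $\alpha_m\ge\zeta$.

In epoch $m$, a \emph{probe} $(h,n,\lambda)$ draws a fresh table from the previous epoch's lists, with bonus $c_h(a)=6m\alpha_m/n$ for $a\ge\lambda$ and zero otherwise. It serves at most $12m$ users with this table. A user is a \emph{hit} if $a_h\ge\lambda$. The mechanism AboveThreshold (Fact~\ref{f:at}), with budget $\epsilon/2$ and threshold $2n$, watches the running number of hits. If it halts, the probe ends and \emph{succeeds}.

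Epoch $m$ does the following for each step $h$.
\begin{enumerate}
\item Let $n_0$ users play $1$ throughout. Their step-$h$ outcomes form the list of size $n_0$. Set $\lambda_{h,n_0}=1$.
\item For each $n=2n_0,4n_0,\dots,m$, run a binary search over the action grid. Probe $\lambda=0$ and count it as a success. Count $1+1/T$ as a failure. Bisect, using probes, until a success and a failure are adjacent. Call that success $\lambda_{h,n}$. The step-$h$ outcomes of its first $n$ hits form the list of size $n$.
\item Set $N_h(a)=\max\{n:a\le\lambda_{h,n}\}$, and let $D_h(a)$ be the list of that size.
\end{enumerate}
After the last epoch, one table without bonus serves all remaining users. If no epoch is run, everyone plays $0$.

\paragraph{Renewing the Data (\texttt{RELAY}).}
Let $d=2$. For absolute constants $C_2\gg C_1\gg1$, set
\[
\tau=(T\epsilon^2)^{-1/3},\quad n=\Big\lceil\frac{C_2H^6\iota^2}{\tau^2\epsilon^2}\Big\rceil,\quad U=C_1H^2n\iota,\quad\kappa=\frac H{n\tau},\quad M=T^3 .
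\]
If $n>T$, everyone plays $0$. Otherwise $\tau\le1$. We use the action grid with $\lceil1/\tau\rceil+1$ equally spaced values per axis, which has $A\le9/\tau^2$ points.

A \emph{server} is specified as follows. At each step, every grid action is split into one or more identical \emph{copies}. If an action has $k$ copies, each has prior $\mu(z)=1/(Ak)$. The copies are partitioned into \emph{regions}. Each region has a list of $n$ outcomes, observed at actions that dominate the whole region. Starting from $\widehat V_{H+1}=0$, let $\widehat Q_h(g,z)$ be the average of $r(g,z)+\widehat V_{h+1}([f(g,z)])$ over the list of the region of $z$, and put
\[
\widehat V_h(g)=\tau\log\sum_z\mu(z)e^{\widehat Q_h(g,z)/\tau},\qquad
\widehat\pi_h(z\mid g)=\mu(z)e^{(\widehat Q_h(g,z)-\widehat V_h(g))/\tau}.
\]
The server answers a query $(h,s)$ with the action of a fresh draw from $\widehat\pi_h(\cdot\mid[s])$.

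The lists define an empirical MDP on $G$. For a region $B$ of step $h'$, let $\omega_B(h,s)$ be the probability that $\widehat\pi$, started at $(h,[s])$ in this MDP, picks a copy in $B$ at step $h'$. It is zero if $h'<h$. The \emph{load} is
\[
\Phi=\max_B\sum_{\text{answered queries }(h,s)}\omega_B(h,s).
\]
Before each user, AboveThreshold tests $\log(n+\Phi)$, with budget $\epsilon/4$, sensitivity $4H\kappa$ and threshold $\log(U/2)$. If it halts, all remaining users play $0$.

Users consult the server along a \emph{shadow trajectory}. It starts at $\bar s_1=s_1$. At step $h$ the server answers $(h,\bar s_h)$ with $\bar a_h$, the user plays some $a_h\ge\bar a_h$, and $\bar s_{h+1}=f_h(\bar s_h,\bar a_h)$. One-sided feedback reveals this state. Unless stated otherwise, $a_h=\bar a_h$.

The first server has one region per step, whose list comes from $n$ users who play $\one$. Separate users are taken for each step. Epochs $x=\frac12,\frac14,\dots$ then each use the current server to build the next one. Write $m=\lceil n/x\rceil$.
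\begin{enumerate}
\item \emph{Survey.} For each $h$, serve $m$ users and add Laplace noise of scale $8/\epsilon$ to the counts of their step-$h$ actions. Divide by $m$ to obtain weights. Call an action \emph{heavy} if its weight is at least $x/A$. Split each heavy action into the fewest equal copies of weight at most $x$. Every other action has one copy.
\item \emph{Partition.} For each $h$, start with all heavy copies active. While the active weight $W$ exceeds $12x$, perform a \emph{round}. Cut the square into $\lfloor W/(6x)\rfloor$ equal strips according to the first coordinate. In each strip, sort the active copies by their second coordinate and group them from below into groups of weight in $[x,2x)$, leaving a remainder of weight less than $x$. Each group except the highest becomes a region and is deactivated. Its \emph{donor} is the next group up in its strip. When the rounds end, all unassigned copies form one last region.
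\item \emph{Collection.} For each $h$ and each of its rounds, serve $4m$ users. Each picks a uniformly random new copy of $\bar a_h$. If that copy was active at the start of the round, she raises the first coordinate of her action to the right end of its strip. A region's list holds the step-$h$ outcomes of the first $n$ of these users whose copy lies in its donor. The list of the last region comes from $n$ further users who play $\one$.
\end{enumerate}
A raised action from a donor dominates the corresponding region, so the result is a valid server.

\section{Theoretical Analysis}

Privacy holds for arbitrary records. The regret bounds use one regularity condition.

\begin{assumption}\label{as}
For all $h$ and all $(s,a),(s',a')$, both $|\E r_h(s,a)-\E r_h(s',a')|$ and $\E\|f_h(s,a)-f_h(s',a')\|$ are at most $\|s-s'\|+\|a-a'\|$.
\end{assumption}

\begin{theorem}[Guarantees of the Algorithms]\label{thm:upper}
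(1) \texttt{SCOUT}, \texttt{PROBE} and \texttt{RELAY} are $(\epsilon,\delta)$-JDP. (2) Under Assumption~\ref{as}, with $\bar S=\min\{M^w,T\}$, their regrets are at most
\begin{align*}
\texttt{SCOUT}:&\quad\Ot\Big(pT+\sqrt{T/p}+\sqrt{\bar S}\,(1/p+1/\epsilon)+T/M\Big),\\
\texttt{PROBE}:&\quad\Ot\Big(\sqrt T+\sqrt{\bar S}/\epsilon+T/M\Big),\\
\texttt{RELAY}:&\quad\Ot\big((T/\epsilon)^{2/3}\big).
\end{align*}
\end{theorem}

Let $R^\star$ be the infimum, over $(\epsilon,\delta)$-JDP learners, of the worst-case regret under Assumption~\ref{as}. Define
\[
E_\epsilon=\min\Big\{T^{\frac w{w+2}}\epsilon^{-\frac2{w+2}},\ \frac{\sqrt T}{\epsilon}\Big\}.
\]

\begin{theorem}[Minimax Regret]\label{thm:main}
Let $H,w,d\ge1$, and let $\chi=\chi(w,d)$ be as in \eqref{eq:chi}.
\begin{enumerate}
\item[(1)] For an absolute constant $c>0$, $\ R^\star\ge c\,\big(T^{\chi}\log^{-3/2}T+E_\epsilon\big)$.
\item[(2)] If $d\ne2$ or $w\le2$, then $R^\star=\Ot(T^\chi+E_\epsilon)$. If $d=2$, then $R^\star=\Ot((T/\epsilon)^{2/3})$.
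\item[(3)] Without privacy, the minimax regret is $\tilde\Theta(\sqrt T)$ for $d=1$ and $\tilde\Theta(T^{2/3})$ for $d\ge2$.
\end{enumerate}
In particular, for fixed $\epsilon$ we have $R^\star=\tilde\Theta(T^\chi)$ in all dimensions. The private and non-private exponents agree if and only if $\min\{w,d\}\le2$.
\end{theorem}

\paragraph{Quality of the Bound.}
The rates are tight in $T$ up to logarithmic factors. They are also tight in $\epsilon$, except when $d=2$ and $w\ge3$. The term $T^\chi$ does not involve $\epsilon$. For example, when $d\ge3$ and $w\ge4$, the optimal regret is $\tilde\Theta(T^{3/4})$ throughout the range $T^{-1/4}\le\epsilon\le1$. We have not optimized the polynomial factors in $H,w,d$.

\paragraph{Remark.}
The larger exponents require one-sided feedback. Under full feedback, \texttt{SCOUT} can mark every user without changing her actions. Its bound then holds with $p=1$ and without the term $pT$. Taking $M=\lfloor T/\max\{\sqrt T,E_\epsilon\}\rfloor$ gives regret $\Ot(\sqrt T+E_\epsilon)$ for all $w$ and $d$.

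\section{Conclusion}

Under one-sided feedback, joint privacy preserves the optimal regret exponent exactly when the state or the action has at most two coordinates. In all other cases it costs a power of $T$, and the exponent never exceeds $3/4$. Three questions remain. The first is the optimal dependence on $\epsilon$ for $d=2$ and $w\ge3$. The second is computation, since our planners work on grids whose size can be exponential in $w+d$. The third is which restrictions on the records, such as low-dimensional demand, restore the non-private rate.

\appendix

\section{Example Application: Inventory Control}\label{app:example}

Consider $d$ products with lost sales. The state contains the stock on hand and any other variables that evolve with sales. The action $a$ is the stock level after ordering or returning goods. A demand vector $Y_h$ arrives, and only the sales $\min\{a,Y_h\}$ are seen. Suppose the reward and the next state are known functions of the state, the action and the sales. For $a'\le a$ we have $\min\{a',Y_h\}=\min\{a',\min\{a,Y_h\}\}$, so the feedback is one-sided.

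Theorem~\ref{thm:upper} applies whenever these functions satisfy Assumption~\ref{as}. The costs need not be convex or separable across products. The lower bounds concern the whole class and are not claimed for this special case.

\section{Supporting Facts for Differential Privacy}

\begin{fact}[\cite{mt,bs}]\label{f:em}
If scores $u(a)$ change by at most $1$ between neighboring inputs, then sampling $a$ with probability proportional to $e^{-\epsilon_0u(a)/2}$ is $\epsilon_0$-differentially private (DP). An adaptive composition of $q$ such mechanisms is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP, where $\rho=q\epsilon_0^2/2$.
\end{fact}

\begin{fact}[AboveThreshold {\cite[Section 3.6]{dr}}]\label{f:at}
Given a threshold $b$, a budget $\epsilon'$ and a stream of at most $12T$ values of sensitivity $\sigma$, AboveThreshold outputs an $\epsilon'$-DP halting index, or never halts. With probability at least $1-e^{-\iota}$ over its noise, it halts only at a value $\ge b-24\sigma\iota/\epsilon'$ and passes only values $\le b+24\sigma\iota/\epsilon'$.
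\end{fact}

\section{Proof of Theoretical Results}

We use three observations throughout.

First, ``with high probability'' refers to union bounds over $(HT)^{O(w+d)}$ events, each of probability $O(e^{-\iota})$. For large $C_0$ their total contribution to the regret is $O(1)$.

Second, within a given probe or collection stage, whether a step-$h$ outcome joins the list is decided independently of that outcome. The outcomes in such a list are therefore i.i.d. For the analysis, a short list can be extended by independent draws.

Third, if $V$ is $L$-Lipschitz, then by Assumption~\ref{as} the function $\mathcal B_hV$ is $(L+1)$-Lipschitz in each argument. Hence restricting actions to a grid of mesh $\eta$ loses at most $H^2\eta$ per episode. Let $\pi^\circ$ be optimal among policies that use the grid of mesh $1/T$. Regret against $\pi^\circ$ differs from true regret by at most $H^2$.

\subsection{Private Pessimistic Tables}

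\begin{lemma}\label{l:tpriv}
Consider two inputs with the same sizes $N_h(a)$, whose corresponding lists differ, as multisets, by at most one replacement. Reading at most $q$ distinct entries, chosen adaptively from tables with adaptively chosen bonuses, is $(\epsilon_1,\delta)$-DP between these inputs.
\end{lemma}

\begin{proof}
By backward induction, each term $r+V^k_{h+1}$ lies in $[0,2H]$, and $Q_h^k$ is nonincreasing in $k$. Mark the second input by primes. We claim that
\[
Q_h'^{\,k+1}\le Q_h^k\qquad\text{and}\qquad Q_h^{k+1}\le Q_h'^{\,k}.
\]
Indeed, if $V'^{\,k+1}_{h+1}\le V^k_{h+1}$, then $\widehat B'^{\,k+1}_h\le\widehat B_h^k+2H/N_h(a)$. The extra term is cancelled by the larger penalty. The second inequality is symmetric.

If $u_h(g,a)=j<J$, then
\[
Q_h'^{\,k_h-j-1}(g,a)\ge Q_h^{k_h-j}(g,a)\ge V_h^{k_h+j}(g)\ge V_h'^{\,k_h+j+1}(g),
\]
so $u_h'(g,a)\le j+1$. For $j\ge J$ this bound is trivial. By symmetry the score has sensitivity $1$. Entries are independent, so each may be sampled when it is first read. Fact~\ref{f:em} and the choice of $\epsilon_0$ finish the proof.
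\end{proof}

Call an input \emph{accurate} for a bonus if, for all $h,k,g,a$,
\[
\big|\widehat B_h^k(g,a)-(\mathcal B_hV^k_{h+1})(g,a)\big|\le2H\sqrt{\iota/N_h(a)} .
\]
Write $v_c^\pi$ for the expected return of $\pi$ including the bonus.

\begin{lemma}\label{l:tutil}
If the input is accurate, then with high probability the table's policy $\pi$ satisfies
\[
v_c^\pi\ge v_c^{\pi^\circ}-3\beta\sum_{h=1}^H\E_{\pi^\circ}\Big[\frac1{N_h(a_h)}\Big]-\zeta,
\]
where $\zeta$ is given by \eqref{eq:zeta} for the value of $\beta$ in use.
\end{lemma}

\begin{proof}
Put $\xi=H^2\iota/\beta$. Then $2H\sqrt{\iota/N}\le\beta/N+\xi$, and every penalty lies in $[\beta/N,2\beta/N]$. The functions $Q_h^k$, $V_h^k$ and $\mathcal B_hV^k_{h+1}$ are nonnegative and $(H-h+1)$-Lipschitz in $s$. Therefore
\begin{equation}\label{eq:bell}
-\frac{3\beta}{N_h(a)}-\xi-\frac HM\ \le\ Q_h^k(s,a)-c_h(a)-(\mathcal B_hV^k_{h+1})(s,a)\ \le\ \xi .
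\end{equation}
The upper bound holds for each $g$ in the maximum defining $Q_h^k$. For the lower bound take $g=[s]$.

Some action has score $0$, so any given action of score $J+1$ is drawn with probability at most $e^{-\iota}$. Thus with high probability all entries have score at most $J$. Let $W_h=V_h^{k_h+J}$ and $W_{H+1}=0$, and note that $k_h-J=k_{h+1}+J$. For $a=\pi_h(s)$, monotonicity in $k$ gives $W_h([s])\le Q_h^{k_h-J}([s],a)$. By the Lipschitz property and \eqref{eq:bell},
\[
W_h(s)\le c_h(a)+(\mathcal B_hW_{h+1})(s,a)+\xi+H/M .
\]
Summing along a trajectory of $\pi$ gives $\E W_1(s_1)\le v_c^\pi+\zeta/2$. Summing the lower bound in \eqref{eq:bell}, with $k=k_1+J$, along a trajectory of $\pi^\circ$ gives
\[
\E W_1(s_1)\ge v_c^{\pi^\circ}-3\beta\sum_h\E_{\pi^\circ}[1/N_h(a_h)]-\zeta/2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} for \texttt{SCOUT}}

\paragraph{Privacy.}
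Fix user $i$, the history before her epoch, and the marks and assigned steps of all other users. She affects the others only through the table drawn at the end of her epoch, of which they read at most $q$ distinct entries.

Fix an event concerning their actions. Let $P_0$ be its probability if she is unmarked. Let $P_1$ and $P_1'$ be its probabilities if she is marked, under her two possible records. Between any two of these cases each list changes by at most one replacement. Lemma~\ref{l:tpriv} gives
\[
P_1\le e^{\epsilon_1}\min\{P_0,P_1'\}+\delta\le P_1'+2\epsilon_1\min\{P_0,P_1'\}+\delta .
\]
Consequently
\[
(1-p)P_0+pP_1\le(1+2p\epsilon_1)\big((1-p)P_0+pP_1'\big)+\delta,
\]
and $2p\epsilon_1\le\epsilon$.

\paragraph{Regret.}
Marked users cost at most $pTH$. Only $O(H\iota/p)$ users arrive before the first table is drawn. Once $n\ge4\iota$, a Chernoff bound shows that with high probability no list is padded. Lists for different steps come from different users, so $V_{h+1}^k$ is independent of $D_h$. By Hoeffding's inequality the input is accurate with high probability.

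By Lemma~\ref{l:tutil}, the table drawn after an epoch of length $m$ costs at most
\[
2m\Big(\frac{3\beta H}{n}+\zeta\Big)=\Ot\Big(\frac m{\sqrt n}+\frac{mJ}n+\frac mM\Big)=\Ot\Big(\sqrt{T/p}+\frac Jp+\frac TM\Big).
\]
There are $O(\log T)$ epochs, and $J/p=\Ot(\sqrt{\bar S}(1/p+1/\epsilon))$. \qed

\subsection{Proof of Theorem~\ref{thm:upper} for \texttt{PROBE}}

\paragraph{Privacy.}
Suppose user $i$ takes part in a probe. Fix everything before that probe, and fix its table. Each user's trajectory in the probe is then a function of her own record. The running hit counts have sensitivity $1$, so the probe's halting index is $\epsilon/2$-DP.

Given this index, the rest of the epoch, including all thresholds $\lambda_{h,n}$, does not depend on record $i$. The resulting lists differ by at most one replacement each. At most $2H\log_2^2T$ tables are drawn from them, so at most $q$ distinct entries are read. These entries are $(\epsilon/2,\delta)$-DP by Lemma~\ref{l:tpriv}, and nothing else that happens later depends on record $i$.

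For a user who plays $1$ throughout, only the second step is needed. Records of users after the last epoch are never used for others.

\paragraph{Regret.}
If no epoch is run, then $n_0>T$ or $\zeta>\alpha_{n_0}\ge H/12$, and the trivial bound $HT$ suffices. Otherwise we may imagine further users and let all epochs finish, which can only increase the regret.

Condition on the history before an epoch. Its $H$ collection procedures use fresh users and fresh randomness, so they are independent. Thus $V^k_{h+1}$ is independent of the outcomes collected for step $h$. Apply Hoeffding's inequality to the list of every probe and to the list of size $n_0$, with a union bound over all possible bonuses. With high probability, an epoch whose chosen lists are unpadded produces an input that is accurate for every bonus.

We prove by induction that, with high probability, the lists of epoch $m$ are unpadded and
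\begin{equation}\label{eq:cover}
\Pb_{\pi^\circ}(a_h>\lambda_{h,n})<n/m\qquad\text{for all }h\text{ and }n=n_0,2n_0,\dots,m .
\end{equation}
This is trivial for $m=n_0$. If $N_h(a)=n<m$, then $a>\lambda_{h,2n}$. So \eqref{eq:cover} implies
\[
\E_{\pi^\circ}\frac1{N_h(a_h)}\le\frac1m+\sum_{n<m}\frac1n\cdot\frac{2n}m\le\frac{3\log_2T}m .
\]
The error in Lemma~\ref{l:tutil} is then at most $\alpha_m+\zeta$.

Now take a probe $(h,n,\lambda)$ in epoch $m>n_0$. Let $\pi$ be its policy and $b=6m\alpha_m/n$ its bonus, which is at most $H$ by the choice of $n_0$. Let $\gamma$ and $\gamma^\circ$ be the probabilities that $a_h\ge\lambda$ under $\pi$ and under $\pi^\circ$. Since $\alpha_{m/2}+\zeta\le3\alpha_m$, the induction hypothesis gives
\begin{equation}\label{eq:probe}
0\le v^{\pi^\circ}-v^\pi\le3\alpha_m+b(\gamma-\gamma^\circ).
\end{equation}

With high probability the error of AboveThreshold is at most $48\iota/\epsilon\le n/2$. So the probe has at most $3n$ hits, and at least $n$ if it succeeds. If $\gamma^\circ\ge n/m$, then \eqref{eq:probe} gives $\gamma\ge n/(2m)$. In that case $12m$ users produce at least $3n$ hits with high probability, and the probe succeeds. In particular the probe at $\lambda=0$ succeeds, and every failure has $\gamma^\circ<n/m$. The grid point just above $\lambda_{h,n}$ is a failure or exceeds $1$. This proves \eqref{eq:cover}.

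By Wald's identity, $\gamma$ times the expected length of a probe is its expected number of hits. So \eqref{eq:probe} bounds the regret of a probe by $36m\alpha_m+3nb+O(1)=\Ot(\beta)$. There are $O(H\log^3T)$ probes. The users who play $1$ throughout also cost $\Ot(\beta)$ in total.

The last epoch has $m>T/2$ or $\alpha_m<2\zeta$, so the final table costs at most $T(\alpha_m+\zeta)=\Ot(\beta+T\zeta)$. Finally, $\beta=\Ot(\sqrt T+\sqrt{\bar S}/\epsilon)$ and $T\zeta=\Ot(\sqrt T+T/M)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper} for \texttt{RELAY}}

We have $n=\Ot((T/\epsilon)^{2/3})$, so the claim is trivial if $n>T$. Assume $n\le T$, and note that $H\kappa\le1/2$.

\begin{lemma}\label{l:server}
Consider two servers with the same copies and regions. Suppose they differ by one replacement in each of at most two lists of a single step $h'$. For adaptively chosen queries, at most $H$ per user, the answers and the halting index are together $(\epsilon/2,\delta)$-DP between the two servers.
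\end{lemma}

\begin{proof}
Let $B$ be the union of the affected regions, and define $\omega_B$ in the first server. Write $\Delta Q$ and $\Delta V$ for the values of the second server minus those of the first. They vanish after step $h'$. At step $h'$, $|\Delta Q|$ is at most $H/n=\kappa\tau$ on $B$ and zero elsewhere. The backups are nonexpansive, so $|\Delta Q|,|\Delta V|\le\kappa\tau$ at all steps.

We have $\Delta V=\tau\log\E_{\widehat\pi}e^{\Delta Q/\tau}$, which gives $|\Delta V|\le e^\kappa\,\E_{\widehat\pi}|\Delta Q|$. The empirical transitions agree before step $h'$. Backward induction therefore yields
\[
\E_{z\sim\widehat\pi_h(\cdot\mid g)}|\Delta Q_h(g,z)|\le e\kappa\tau\,\omega_B(h,g),\qquad|\Delta V_h(g)|\le e\kappa\tau\,\omega_B(h,g).
\]
The log-likelihood ratio of one answer is $\ell=(\Delta V-\Delta Q)/\tau$. Under the first server it satisfies
\begin{equation}\label{eq:loss}
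|\ell|\le2\kappa,\qquad\E\ell=\E[\ell+e^{-\ell}-1]\le\E\ell^2\le11\kappa^2\,\omega_B(h,g).
\end{equation}

Next we check the sensitivity of the load. The two policies differ by a factor of at most $e^{2\kappa}$ per step. The transitions differ only on $B$, by at most $1/n$ in total variation. Hence every region $B'$ satisfies
\[
\omega'_{B'}\le e^{2H\kappa}(\omega_{B'}+\omega_B/n).
\]
For any fixed queries it follows that $\Phi'\le e^{2H\kappa}(1+2/n)\Phi\le e^{4H\kappa}\Phi$, and symmetrically. So $\log(n+\Phi)$ has sensitivity $4H\kappa$.

The probability of a transcript is the product of the probabilities of its answers and the probability that AboveThreshold behaves as recorded on its queries. The last factor changes by at most $e^{\epsilon/4}$.

For large $C_2$, the error in Fact~\ref{f:at} is at most $\log(3/2)$. Except with probability $\delta/2$, a user is then admitted only when $\Phi\le3U/4$. In that case $\Phi\le U$ always, and $\omega_B$ sums to at most $2U$ over all queries. By \eqref{eq:loss} and Freedman's martingale inequality, except with a further probability $\delta/2$,
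\[
\sum\ell\le22\kappa^2U+O\big(\kappa\sqrt{U\iota}+\kappa\iota\big)\le\epsilon/4 .
\]
The last step uses $\kappa^2U\iota\le C_1\epsilon^2/C_2$. Thus the total privacy loss exceeds $\epsilon/2$ with probability at most $\delta$. The same holds with the servers exchanged.
\end{proof}

\paragraph{Privacy.}
Fix the server of user $i$'s epoch and all randomness used for answers and copies in that epoch. Her record changes the load by at most $H$, and so changes $\log(n+\Phi)$ by at most $H/n\le4H\kappa$. It changes the survey counts by at most $2$ in $\ell_1$ norm. The joint likelihood of the halting index and the noisy counts therefore changes by a factor of at most $e^{\epsilon/2}$.

Given these outputs, the other users' actions in the epoch and the new regions are fixed. Her record changes at most two lists of one step, by one replacement each. Lemma~\ref{l:server} covers the next server, and nothing else that happens later depends on her record. Composition gives $(\epsilon,\delta)$-JDP. For the users who supply the first server, the lemma alone suffices.

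\paragraph{Regret.}
We analyze the run with the load test switched off, and show at the end that the test would not have halted.

\emph{All servers are close to one policy.} Define $Q^\tau,V^\tau,\pi^\tau$ by the server's soft recursion in the true MDP, with the uniform prior on grid actions. Splitting actions into copies does not change them. They satisfy $v^\star-v^{\pi^\tau}\le H\tau\log A+H^2\tau$, and $Q^\tau_h,V_h^\tau$ are $H$-Lipschitz in $s$. Let $\nu_h$ be the law of the step-$h$ action under $\pi^\tau$, divided equally among copies.

Suppose a server's lists are unpadded. Apply Hoeffding's inequality to the fixed functions $V^\tau_{h+1}$. Since the backups are nonexpansive, with high probability
\[
|\widehat Q_h([s],z)-Q_h^\tau(s,z)|\le H^2\sqrt{\iota/n}+2H^2/M\le\tau/H
\]
for all $h,s,z$. So $\widehat\pi$ and $\pi^\tau$ differ by a factor of at most $e^{2/H}$ per step, and their trajectory laws by at most $e^2$. The regret of a policy is the expectation of a sum of nonnegative optimal action gaps along its trajectory. Hence $v^\star-v^{\widehat\pi}\le e^2(v^\star-v^{\pi^\tau})=\Ot(\tau)$.

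\emph{The next server is valid and cheap.} Let $\widehat\nu_h$ be the law of the step-$h$ action under the current server. Since $mx/A\ge n\tau^2/9\gg\iota/\epsilon$, Bernstein's inequality and the Laplace tail bound show that, with high probability, each surveyed weight is within $\widehat\nu_h(a)/4+x/(4A)$ of $\widehat\nu_h(a)$. Heavy actions then have weight within a factor $5/3$ of $\widehat\nu_h(a)$. The other actions have total $\widehat\nu_h$-mass at most $2x$.

It follows that every new region has $\nu_h$-mass $O(x)$, and every donor has $\widehat\nu_h$-mass at least $3x/5$. With high probability, $4m$ users therefore fill every list of a round. By induction, all servers have unpadded lists.

A round leaves less than $3x$ of active weight in each strip, so it halves $W$. There are thus $O(\log T)$ rounds per step. The strips have width at most $12x/W$, and a user raises her action with probability at most $5W/3$. The expected size of her raise is at most $20x$.

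After the raise, her real and shadow trajectories use the same actions. By Assumption~\ref{as}, their expected distance stays at most $20x$, and she loses at most $20xH$ relative to her shadow. A round therefore adds $O(mxH)=O(nH)$ regret. Counting also the users who play $\one$, and summing over the $O(\log T)$ epochs, the total regret is
\[
\Ot(T\tau+n)=\Ot\big((T/\epsilon)^{2/3}\big).
\]

\emph{The load test does not halt.} Fix a region $B$ of step $h'$. For $h\le h'$, let $\varphi_h(s)$ be the probability, in the true MDP under $\pi^\tau$ and starting from $(h,s)$, that the step-$h'$ copy lies in $B$. These functions take values in $[0,1]$ and are fixed before the server's lists are collected. The policy $\pi^\tau$ is $O(H/\tau)$-Lipschitz in total variation, so they are $O(H^2/\tau)$-Lipschitz.

By a multiplicative Chernoff bound, with high probability every list average of $\varphi_{h+1}(f(g,z))$ is at most $(1+1/H)$ times its mean plus $O(H\iota/n)$. Rounding states contributes $O(H^3/(\tau M))=O(1/n)$ in total. Backward induction, using $\widehat\pi\le e^{2/H}\pi^\tau$, gives
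\[
\omega_B(h,s)\le e^3\varphi_h(s)+O(H^2\iota/n).
\]

All queries in epoch $x$ lie on independent shadow trajectories of $\widehat\pi$, and the current regions have $\nu_{h'}(B)=O(x)$. Each query thus adds $O(x+H^2\iota/n)$ in expectation to the sum for $B$. The epoch has $O(H^2m\log T)$ queries, and at most $HT$. Since $n^2\ge TH^3\iota$, the expected sum is $O(H^2n\log T)$. One user adds at most $H$. For large $C_1$, a Chernoff bound gives $n+\Phi<U/3$ with high probability. By Fact~\ref{f:at}, the test does not halt. \qed

\subsection{Proof of the Lower Bounds}\label{app:lower}

It suffices to take $H=1$. For larger $H$, append steps with zero rewards and constant transitions.

\paragraph{The instances.}
Choose an integer $M\ge1$, an integer $k\le\min\{2,w,d-1\}$ with $k\ge0$, and a signal strength $0<\Delta\le1/(40M)$. Put $\varrho=1/(8M)$. The initial state is uniform on a set $\Gamma$ of $S\le T$ centers of the $M$-grid. If $k\ge1$, the set $\Gamma$ will be a full product grid in the first $v\ge k$ coordinates, with the other coordinates fixed.

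Define a preferred action $y(s)\in[\frac14,\frac34]^d$. If $k\ge1$, let
\[
y^j(s)=\frac14+\frac{s^j}2\quad(j\le k),\qquad y^{k+1}(s)=\frac34-\frac1{2k}\sum_{j\le k}s^j .
\]
All other coordinates, and all coordinates if $k=0$, equal $\frac12$. With the tent function $\Lambda(z)=(1-\|z\|/\varrho)^+$, put
\begin{align*}
b(s,a)&=(\|a-y(s)\|-\varrho)^+,\\
\psi_g(s,a)&=\Lambda\big(s-g,\ a-y(g)-\varrho e_1\big)-\Lambda\big(s-g,\ a-y(g)+\varrho e_1\big).
\end{align*}
Draw $\theta_g$, $g\in\Gamma$, independently and uniformly from $[-1,1]$. Given $\theta$, user $t$ has independent signs $X_t(g)\in\{\pm1\}$ with means $\Delta\theta_g$. Her reward function is
\[
r_t(s,a)=\frac12-\frac14b(s,a)+\frac18\sum_{g\in\Gamma}X_t(g)\psi_g(s,a).
\]
The tents have disjoint supports. So rewards lie in $[0,1]$, and the mean reward has Lipschitz constant at most $\frac14+\Delta M\le1$.

Write $s_t$ and $a_t$ for the state and action of user $t$, and put $b_t=b(s_t,a_t)$ and $\sigma_t=\psi_{s_t}(s_t,a_t)\in[-1,1]$. Her regret is
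\[
\frac14b_t+\frac\Delta8\big(|\theta_{s_t}|-\theta_{s_t}\sigma_t\big).
\]
Suppose the learner's regret, averaged over $\theta$, is at most $\Delta T/32$. Since $\E|\theta_g|=\frac12$, this implies
\begin{equation}\label{eq:low}
\sum_t\E[\theta_{s_t}\sigma_t]\ge\frac T4,\qquad\sum_t\E b_t\le\frac{\Delta T}8 .
\end{equation}
Whenever \eqref{eq:low} is impossible, the minimax regret is at least $\Delta T/32$.

\paragraph{What an action reveals.}
The feedback at action $a$ depends on $X_t(g)$ only for $g$ in
\[
R(a)=\{g\in\Gamma:\ y(g)\le a+2\varrho\one\}.
\]
At most three coordinates of $y$ vary, so there are at most $(S+1)^3$ such sets. Put $R_t=R(a_t)$ and $\phi_t=|R_t|/S$.

Suppose $k\ge1$ and $g\in R_t$. Then $y(g)\le y(s_t)+u\one$ with $u=b_t+3\varrho$. This gives $g^j-s_t^j\le2u$ for $j\le k$, and $\sum_{j\le k}(g^j-s_t^j)\ge-2ku$. So each of the first $k$ coordinates of $g$ lies in an interval of length $8u$. Therefore $\phi_t^{1/k}\le8u+1/M=8b_t+4/M$, and by \eqref{eq:low},
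\begin{equation}\label{eq:reveal}
\sum_t\E\,\phi_t^{1/k}\le\frac{5T}M .
\end{equation}

\paragraph{A tracing identity.}
Let $N_g$ be the number of users in state $g$. Since $S\le T$, we have $\sum_g\E N_g^2\le2T^2/S$. Let $F_g=\sum_{t:s_t=g}\sigma_t$, and let $F_g^{>i}$ be the same sum over $t>i$. Both are at most $N_g$ in absolute value. Define the weighted scores
\[
Z_i(g)=(1-\theta_g^2)\,\frac{\Delta X_i(g)}{1+\Delta\theta_gX_i(g)} .
\]
Given $\theta$, they are independent, centered and bounded by $2\Delta$. Integrating by parts in $\theta_g$ and differentiating the likelihood gives
\[
2\E[\theta_gF_g]=\E\Big[(1-\theta_g^2)\,\partial_{\theta_g}\E[F_g\mid\theta]\Big]=\sum_i\E[F_gZ_i(g)].
\]
The actions $a_1,\dots,a_i$ do not depend on $X_i$. If $g\notin R_i$, no action depends on $X_i(g)$. So in the $i$-th term we may replace $F_g$ by $F_g^{>i}$, and we may insert the indicator of $g\in R_i$. Put
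\[
Y_i(R)=\sum_{g\in R}F_g^{>i}Z_i(g),\qquad\text{so that}\qquad|Y_i(R)|\le2\Delta T .
\]
Summing over $g$ and using \eqref{eq:low},
\begin{equation}\label{eq:trace}
\frac T2\ \le\ \sum_g\E\Big[F_g\sum_{i:\,g\in R_i}Z_i(g)\Big]\ =\ \sum_i\E Y_i(R_i)\ =\ \sum_i\E Y_i(\Gamma).
\end{equation}
We bound these three expressions separately. Below, $c$ is a sufficiently small absolute constant.

\paragraph{(a) Bounds that do not use privacy.}
The inner sum in the first expression is a martingale given $\theta$. Its second moment is at most $4\Delta^2\sum_i\Pb(g\in R_i)$. By the Cauchy--Schwarz inequality, \eqref{eq:trace} implies
\[
1\le32\Delta^2\sum_i\E\phi_i .
\]
For $k=0$, $M=S=1$ and $\Delta=c/\sqrt T$, this fails. So the regret is $\Omega(\sqrt T)$.

If $d\ge2$, take $k=v=1$ and $M=S=\lfloor T^{1/3}\rfloor$. By \eqref{eq:reveal} we would need $1\le160\Delta^2T/M$, which fails for $\Delta=cT^{-1/3}$. So the regret is $\Omega(T^{2/3})$.

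\paragraph{(b) The term $E_\epsilon$.}
Let $Y_i'(R)$ be computed with the same scores $Z_i$, but with the actions of a run in which $X_i$ is replaced by an independent copy. In that run the actions are independent of $Z_i$ given $\theta$. Hence
\[
\E Y_i'(\Gamma)=0,\qquad\E|Y_i'(\Gamma)|\le2\Delta\sqrt{2T^2/S}.
\]
Given $\theta$, all records and the copy, $Y_i$ and $Y_i'$ are the same function of $a_{-i}$, evaluated on two neighboring inputs. Applying JDP to its positive and negative parts gives
\[
\E Y_i(\Gamma)\le(e^\epsilon-1)\,\E|Y_i'(\Gamma)|+2\delta\cdot2\Delta T\le\frac{6\epsilon\Delta T}{\sqrt S}+4\Delta .
\]
Together with \eqref{eq:trace} and $\Delta\le1/40$, this forces $\Delta\ge\sqrt S/(24\epsilon T)$.

Take $k=0$, $M=\lceil(\epsilon T)^{2/(w+2)}\rceil$ and any $S=\min\{M^w,T\}$ centers. Then $\sqrt S/(\epsilon T)\ge E_\epsilon/T$ and $1/M\ge E_\epsilon/(2T)$. So $\Delta=cE_\epsilon/T$ is admissible and gives a contradiction. The regret is $\Omega(E_\epsilon)$.

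\paragraph{(c) The exponents $5/7$ and $3/4$.}
Let $w,d\ge3$. Take $k=2$, $v=\min\{w,4\}$, $M=\lfloor T^{2/(v+4)}\rfloor$ and $S=M^v\le T$.

The set $R_i$ depends on user $i$'s own action, which JDP does not protect. We therefore control all possible sets at once. By Hoeffding's inequality and a union bound over at most $8T^3$ sets, with probability at least $1-1/T$,
\[
Y_i'(R)\le2\Delta\Big(2\log(8T^4)\sum_{g\in R}N_g^2\Big)^{1/2}\qquad\text{for every set }R=R(a).
\]
Given $\theta$, the records and the copy, this is an event about $a_{-i}$. By JDP, the same statement for $Y_i$ fails with probability at most $e^\epsilon/T+\delta\le4/T$. By a Chernoff bound, $\max_gN_g\le6(T/S)\log_2T$ except with probability $1/T$. Taking $R=R_i$, we obtain for an absolute constant $C$ that
\[
\E Y_i(R_i)\le C\Delta\,\frac{T\log^{3/2}T}{\sqrt S}\;\E\sqrt{\phi_i}+10\Delta .
\]
Sum over $i$, and use \eqref{eq:reveal} with $k=2$, \eqref{eq:trace} and $10\Delta\le\frac14$. This gives
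\[
\Delta\ge\frac{M\sqrt S}{20\,C\,T\log^{3/2}T}=\Omega\Big(\frac1{M\log^{3/2}T}\Big).
\]
So $\Delta=c/(M\log^{3/2}T)$ gives a contradiction, and the regret is $\Omega\big(T^{(v+2)/(v+4)}\log^{-3/2}T\big)$. The exponent is $5/7$ for $v=3$ and $3/4$ for $v=4$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Part (1), and the lower bounds in part (3), were proved in Appendix~\ref{app:lower}.

For part (2), let $\alpha=\max\{T^{\chi-1},E_\epsilon/T\}\le1$ and $M=\lfloor1/\alpha\rfloor$. Then $T/M\le2\alpha T$ and $\bar S\le\min\{\alpha^{-w},T\}$. We have $\alpha\ge(\epsilon T)^{-2/(w+2)}$ or $\alpha\ge1/(\epsilon\sqrt T)$, and in either case $\sqrt{\bar S}/\epsilon\le\alpha T$. For $d=1$, \texttt{PROBE} therefore has regret $\Ot(\alpha T)$.

If $d\ge3$, or if $d=2$ and $w\le2$, run \texttt{SCOUT} with $p=\alpha$. Since $\alpha\ge T^{-1/3}$, we have $\sqrt{T/p}\le\alpha T$. Since $\alpha\ge T^{-2/(w+4)}$ for $w\le3$ and $\alpha\ge T^{-1/4}$ for $w\ge4$, we also have $\sqrt{\bar S}/p\le\alpha T$. The regret is again $\Ot(\alpha T)$. The remaining claim for $d=2$ is the bound for \texttt{RELAY}.

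For the upper bounds in part (3), set $J=0$ and $M=T$, fill the tables with greedy actions, and remove the noise from AboveThreshold. The regret proofs go through unchanged. They give $\Ot(\sqrt T)$ for \texttt{PROBE}, and $\Ot(T^{2/3})$ for \texttt{SCOUT} with $p=T^{-1/3}$. \qed

\begin{thebibliography}{99}\small
\bibitem{alon} N.~Alon, N.~Cesa-Bianchi, O.~Dekel and T.~Koren. Online learning with feedback graphs: Beyond bandits. COLT, 2015.
\bibitem{ad} H.~Asi and J.~Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS, 2020.
\bibitem{bs} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{buv} M.~Bun, J.~Ullman and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
\bibitem{cai} T.~Cai, Y.~Wang and L.~Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.
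\bibitem{cl} E.~Cohen and X.~Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS, 2023.
\bibitem{cong} L.~Cong, G.~Gan, H.~Qin and Z.~Yan. Privacy preserving reinforcement learning with one-sided feedback. arXiv:2605.18246, 2026.
\bibitem{dann} C.~Dann, Y.~Mansour, M.~Mohri, A.~Sekhari and K.~Sridharan. Reinforcement learning with feedback graphs. NeurIPS, 2020.
\bibitem{df} C.~Dwork and V.~Feldman. Privacy-preserving prediction. COLT, 2018.
\bibitem{dr} C.~Dwork and A.~Roth. \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.
\bibitem{dssuv} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman and S.~Vadhan. Robust traceability from trace amounts. FOCS, 2015.
\bibitem{gong} X.-Y.~Gong and D.~Simchi-Levi. Provably more efficient Q-learning in the one-sided-feedback/full-feedback settings. arXiv:2007.00080, 2020.
\bibitem{han} Y.~Han, X.~Fan, J.~Zhang and Z.~Zhou. Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397, 2026.
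\bibitem{hzw} Y.~Han, Z.~Zhou and T.~Weissman. Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795, 2020.
\bibitem{he} Y.~He and X.~Zhou. Towards differentially private reinforcement learning with general function approximation. arXiv:2605.07049, 2026.
\bibitem{jin} Y.~Jin, Z.~Yang and Z.~Wang. Is pessimism provably efficient for offline RL? ICML, 2021.
\bibitem{klnrs} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova and A.~Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 2011.
\bibitem{mt} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem{naor} M.~Naor, K.~Nissim, U.~Stemmer and C.~Yan. Private everlasting prediction. NeurIPS, 2023.
\bibitem{qiao-online} D.~Qiao and Y.-X.~Wang. Near-optimal differentially private reinforcement learning. AISTATS, 2023.
\bibitem{qiao-offline} D.~Qiao and Y.-X.~Wang. Offline reinforcement learning with differential privacy. NeurIPS, 2023.
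\bibitem{qin} H.~Qin, D.~Simchi-Levi and R.~Zhu. Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380, 2026.
\bibitem{rs} S.~Raskhodnikova and A.~Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. FOCS, 2016.
\bibitem{vietri} G.~Vietri, B.~Balle, A.~Krishnamurthy and Z.~S.~Wu. Private reinforcement learning with PAC and regret guarantees. ICML, 2020.
\end{thebibliography}

\end{document}
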